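\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Bounds on Action Volatility in a Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sequential social learning with symmetric binary signals and a binary state that switches symmetrically, and rarely enough for information cascades to form. Huang showed that actions then change more often than the state. We determine by how much. The frequency of action changes converges almost surely, and its limit lies strictly between $2$ and $3/\log 2\approx 4.33$ times the frequency of state changes. Both constants are best possible. For each signal precision we also find the supremum of this ratio in closed form, and show that it is the limit of the ratio as state changes become rare.
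\end{abstract}

\maketitle

\section{Introduction}

When people learn from one another about conditions that keep changing, their behavior shifts for two reasons. Sometimes the conditions have changed. At other times the evidence behind the prevailing choice has grown old, and one misleading observation is enough to overturn it. An observer who sees a market or a profession change course repeatedly would like to know what this says about fundamentals. How many changes in behavior should be expected for each change in the world?

We ask this question in the model of \citet*{MOS}. A binary state switches with probability $\eps$ in each period. Agents act in turn and try to match it. Each sees all earlier actions and a private binary signal that is correct with probability $\alpha$. When $\eps<\alpha(1-\alpha)$, information cascades form and then dissolve. For this range of parameters, \citet{Huang} proves that in the long run actions change strictly more often than the state and strictly less often than signals. This ordering leaves a wide gap. The lower bound behind it comes arbitrarily close to the frequency of state changes, while signals keep changing at a positive rate even as $\eps\to0$.

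Our main result (Theorem \ref{thm:main}) closes the gap under the same assumptions. The fraction of periods in which the action changes converges almost surely to a constant $\Q_a$, and
\[
2\,\eps<\Q_a<\frac{3}{\log 2}\,\eps .
\]
Neither constant can be improved. Excess volatility is therefore always substantial, but it stays bounded however poor the signals are. For each $\alpha$ we find the exact supremum of $\Q_a/\eps$, which is also its limit as $\eps\to0$. It falls from $3/\log 2$ to $3$ as signals go from uninformative to perfect.

For example, let $\alpha=0.8$ and $\eps=0.01$. The bounds of \citet{Huang} place the average time between action changes between $3$ and $44$ periods. Ours place it between $27$ and $33$.

The proof rests on an accounting identity. Measure society's confidence in the latest action by the distance of the public posterior from $1/2$, taking the confidence provided by one signal as the unit. Then $\Q_a/\eps$ is the average confidence over all periods divided by the average confidence over periods with an action change. The numerator is controlled by the geometric decay of beliefs in a cascade. The denominator always exceeds $1/3$, and it is below $1/2$ unless $\eps$ is close to the threshold $\alpha(1-\alpha)$. Near the threshold we use a finer argument, which bounds the whole long-run distribution of beliefs.

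Finally, we show that excess volatility does not come only from immediate reversals. Actions change more often than the state even if every change that directly follows another one is discarded.

\subsection*{Related Literature.}
Information cascades go back to \citet{Banerjee} and \citet*{BHW}. The latter paper notes that a possible shock to the state can break a cascade and produce fads. \citet{MOS} let the state change in every period and show that cascades are temporary. \citet*{DGH} and \citet*{LPV} study changing states under other observation structures, with a focus on how well agents learn.

The closest work is \citet{Huang}, whose Theorem 1 we strengthen and whose bounds are, to our knowledge, the best available. That paper works with the upper and lower limits of the frequency of action changes. Its conclusion asks whether its bound on the time between changes is tight, and reports two findings from simulations. The ratio of action changes to state changes approaches a constant near $4$ when $\alpha-1/2$ and $\eps$ vanish at the same rate, and excess volatility survives the removal of consecutive changes. We show that the bound is too large by a factor tending to $3/2$ as $\eps\to0$, that the constant is $3/\log2$, and that the second finding holds whenever $\eps<\alpha(1-\alpha)$. Our accounting identity is a stationary form of one that Huang uses for publicly observed signals (in the proof of Proposition 3 there).

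The public belief is an iterated function system with place-dependent probabilities. Standard ergodic theorems for such systems, such as those in \citet{LP}, assume continuous maps, whereas belief updating jumps at the cascade boundary. We work with functions of bounded variation, combining an inequality of the type introduced by \citet{LY} with the weighted-norm device of \citet{HM}. Random noninvertible interval maps drawn independently of the current position are studied by \citet*{BOS}.

\section{Model}\label{sec:model}

The model is that of \citet{MOS}, with the conventions of \citet{Huang}. Periods are $t=1,2,\ldots$. The state $\theta_t\in\{-1,+1\}$ is a Markov chain with $\theta_1$ uniform and $\Prob[\theta_{t+1}\ne\theta_t\mid\theta_t]=\eps$. Agent $t$ sees the history $h_{t-1}=(a_1,\ldots,a_{t-1})$ and a signal $s_t\in\{-1,+1\}$. Given all the states, signals are independent, and $s_t=\theta_t$ with probability $\alpha$. She chooses $a_t\in\{-1,+1\}$ to maximize the probability that $a_t=\theta_t$, and copies her predecessor if indifferent. All our results assume
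\begin{equation}\label{eq:standing}
\tfrac12<\alpha<1,\qquad 0<\eps<\alpha(1-\alpha).
\end{equation}
We use the abbreviations
\[
\beta=(2\alpha-1)^2,\qquad u=2\alpha(1-\alpha),\qquad p=1-u,\qquad \delta=2\eps,\qquad \rho=1-\delta .
\]
Thus $2u=1-\beta$ and $2p=1+\beta$. The upper bound on $\eps$ in \eqref{eq:standing} says that $\delta<u$, or equivalently $\rho>p$. Logarithms are natural.

\subsection*{Cascade and Learning Regions.}
Let $q_t=\Prob[\theta_t=+1\mid h_{t-1}]$ be the public belief. Its \emph{strength} relative to one signal is
\[
z_t=\frac{|2q_t-1|}{2\alpha-1}.
\]
For $t\ge2$ the public belief favors $a_{t-1}$. In the \emph{cascade region} $z_t\ge1$, agent $t$ repeats this action whatever her signal. In the \emph{learning region} $z_t<1$, she chooses $a_t=s_t$.

\section{State and Signal Volatility}

For $x\in\{\theta,s,a\}$, let $\Q_x(n)=\frac1n\sum_{t=1}^n\one(x_t\ne x_{t+1})$. By the law of large numbers, $\Q_\theta(n)\to\eps$ and $\Q_s(n)\to u+\beta\eps$ almost surely. \citet[Theorem 1 and its proof]{Huang} shows that almost surely
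\begin{equation}\label{eq:huang}
\eps<\frac1{M(\alpha,\eps)}\le\liminf_{n\to\infty}\Q_a(n)\le\limsup_{n\to\infty}\Q_a(n)<u+\beta\eps,
\end{equation}
where $M(\alpha,\eps)=(1+p\log p/\log\rho)/u$. We use \eqref{eq:huang} only as a benchmark. As a bound on the ratio of action changes to state changes, it gives no uniform constant above one, since $\eps M(\alpha,\eps)\to1$ when $\alpha\to1$ and $\delta/u\to1$. It gives no uniform upper bound either.

\section{The Main Result}

Let $L=L(\alpha)$ be the logarithmic mean of $1$ and $1/p$:
\[
L(\alpha)=\frac{1/p-1}{\log(1/p)},\qquad p=\alpha^2+(1-\alpha)^2 .
\]
It decreases strictly from $1/\log2$ to $1$ as $\alpha$ increases from $1/2$ to $1$.

\begin{theorem}\label{thm:main}
For any $\alpha\in(1/2,1)$ and $\eps\in(0,\alpha(1-\alpha))$, the frequency $\Q_a(n)$ converges almost surely to a constant $\Q_a$, and
\[
2<\frac{\Q_a}{\eps}<3L(\alpha)<\frac{3}{\log2}.
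\]
These bounds are sharp in the following sense.
\begin{enumerate}
\item[(i)] $\Q_a/\eps\to2$ as $(\alpha,\eps)\to(1/2,1/4)$, and also as $\alpha\to1$ along the curve $\eps=\alpha(1-\alpha)/(1+2\alpha(1-\alpha))$.
\item[(ii)] For all $\alpha$ and $\eps$ as above,
\[
\frac{\Q_a}{\eps}>3L(\alpha)-\frac{17\,\eps}{\alpha(1-\alpha)}.
\]
Hence $\Q_a/\eps\to3L(\alpha)$ as $\eps\to0$ with $\alpha$ fixed, and $\Q_a/\eps\to3/\log2$ as $(\alpha,\eps)\to(1/2,0)$ along any path.
\end{enumerate}
\end{theorem}

By part (i), the factor $2$ cannot be raised even for very precise signals and very stable states. By part (ii), if the state is stable relative to the rate of signal errors, then even nearly perfect signals give about three action changes per state change. Since $\eps M(\alpha,\eps)\to1/(2L)$ as $\eps\to0$, part (ii) also shows that $M(\alpha,\eps)$ exceeds the true average time between action changes, $1/\Q_a$, by a factor that tends to $3/2$.

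The proof has three steps. We first show that beliefs have a long-run distribution (Proposition \ref{prop:erg}). We then express action volatility through average confidence and estimate the latter (Propositions \ref{prop:id} and \ref{prop:m}). Last, we prove the lower bound of two (Proposition \ref{prop:two}).

\section{Analysis}

This section states these propositions and explains the ideas behind them. The proofs are in the appendix.

\subsection{Belief Dynamics}
For $z\in[0,1]$, define
\[
w_\pm(z)=\frac{1\pm\beta z}{2},\qquad f_\pm(z)=\rho\,\frac{1\pm z}{1\pm\beta z}.
\]
In the learning region, the signal supports the previous action with probability $w_+(z_t)$ and opposes it with probability $w_-(z_t)$, given $h_{t-1}$. By Bayes' rule the posterior favors the signal and has strength $(1\pm z_t)/(1\pm\beta z_t)$. In a cascade nothing is learned. In either region, the transition of the state then multiplies the strength by $\rho$. Hence $(z_t)$ is a Markov chain with transition operator
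\[
Pg(z)=\begin{cases}
w_+(z)\,g(f_+(z))+w_-(z)\,g(f_-(z)),& z<1,\\
g(\rho z),& z\ge1.
\end{cases}
\]
Note that $u\le w_-\le\frac12\le w_+\le p$. The map $f_-$ is a decreasing bijection from $(0,1)$ to $(0,\rho)$, and $f_+$ is an increasing bijection from $(0,1)$ to $(\rho,\rho/p)$. We have $z_1=0$ and $z_2=\rho$, after which the chain stays in $Z=(0,\rho/p)$. For $t\ge2$,
\begin{equation}\label{eq:switch}
a_t\ne a_{t-1}\quad\Longleftrightarrow\quad z_{t+1}<\rho .
\end{equation}

\begin{proposition}\label{prop:erg}
There is an atomless probability measure $\nu$ on $Z$, with $\nu[\rho,1)>0$, such that for every function $g$ of bounded variation on $Z$,
\[
\frac1n\sum_{t=2}^{n+1}g(z_t)\to\int g\,d\nu\quad\text{almost surely},\qquad\text{and}\qquad\int Pg\,d\nu=\int g\,d\nu .
\]
\end{proposition}

We call the last equality \emph{stationarity}. The difficulty in the proof is that two nearby beliefs separate when they fall on opposite sides of the cascade boundary. We observe the chain only when it visits $[\rho,1)$, and show that the probabilities of all transitions into any given point sum to at most a constant below one. The jumps created at the boundary therefore die out geometrically.

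\subsection{Bounds on Long-Run Frequencies}
Write
\[
\sigma=\nu(0,\rho),\qquad\kappa=\nu[\rho,1),\qquad\mu=\nu[1,\infty),\qquad m=\int\max\{z,1\}\,d\nu .
\]
By \eqref{eq:switch}, $\sigma$ is the long-run frequency of action changes, and $\mu$ is the fraction of time spent in cascades.

\begin{proposition}\label{prop:id}
We have $\int z\,d\nu=\rho m$ and
\begin{equation}\label{eq:id}
\int_0^\rho z\,d\nu=\rho\eps m,\qquad \sigma=u(\sigma+\kappa)+\beta\eps m .
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
\Big(3-\frac{2\delta}{\delta+u\rho}\Big)m<\frac\sigma\eps<(3-\delta)\,m .
\end{equation}
\end{proposition}

The confidence in action $a_t$ is $z_{t+1}/\rho$. Its average is $m$ over all periods and $\eps m/\sigma$ over periods with an action change, which is the identity described in the introduction. To see where the factor $3$ comes from, suppose $\eps$ is small. An action change at the end of a cascade leaves confidence near $0$. With probability about $1/2$ the next agent changes the action back, which leaves confidence near $1$. The average confidence at a change is thus about $(0+\frac12)/(1+\frac12)=\frac13$.

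\begin{proposition}\label{prop:m}
The average confidence satisfies $\max\{1,L-4\sigma\}\le m\le L$.
\end{proposition}

In a cascade, confidence decays geometrically from at most $1/p$ to $1$, and $L$ is the time average of a full decay in continuous time. For $\alpha=0.8$ and $\eps=0.01$ we have $L\approx1.2202$. Propositions \ref{prop:id} and \ref{prop:m} then give $\sigma<0.0367$, so $m>1.07$, so $\sigma>0.0308$. This yields the range quoted in the introduction.

\begin{proposition}\label{prop:two}
The frequency of action changes satisfies $\sigma>2\eps$.
\end{proposition}

If $\delta\le u\rho$, this follows from \eqref{eq:sandwich}. If $u\rho<\delta<u$, every cascade lasts one period, and it starts when a supporting signal arrives at a belief above a certain threshold. The inequality $\sigma\le2\eps$ would require frequent cascades, and so a large mass above that threshold. We use stationarity to show that an excess of mass in one tail of the learning region requires a larger excess in some tail, which is impossible.

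\subsection{Proof Sketch of Theorem \ref{thm:main}}
Proposition \ref{prop:erg} gives convergence, with $\Q_a=\sigma$. The upper bound follows from $\sigma<3\eps m$ and $m\le L$, and the lower bound is Proposition \ref{prop:two}. The lower estimates in Propositions \ref{prop:id} and \ref{prop:m} give part (ii). In the first limit of part (i), actions change at most half of the time. In the second, cascades occupy at least about half of all periods, which suppresses enough false changes to bring the ratio down to two.

\section{When Consecutive Changes Are Discarded}

A burst of changes in consecutive periods can be seen as a single episode of indecision. Following \citet{Huang}, we count only the first change of each burst:
\[
\Q_a^{\circ}(n)=\frac1n\sum_{t=2}^{n+1}\one(a_{t-1}=a_t\ne a_{t+1}).
\]

\begin{proposition}\label{prop:burst}
For any $\alpha\in(1/2,1)$ and $\eps\in(0,\alpha(1-\alpha))$,
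\[
\lim_{n\to\infty}\Q_a^\circ(n)=\frac{\Q_a+\beta\rho\eps m}{2}>\eps\quad\text{almost surely}.
\]
\end{proposition}

A change is reversed at once with probability below one half, so more than half of all changes are counted. The factor $2$ in Theorem \ref{thm:main} is exactly what is needed to conclude.

\section{Conclusion}

In the symmetric binary model with temporary cascades, there are more than $2$ and fewer than $3/\log2$ action changes per state change, and these limits are sharp. The frequency of changes in behavior thus identifies that of changes in fundamentals up to a factor of about $2.2$, with no knowledge of signal precision.

The analysis also bears on accuracy. Given $h_{t-1}$, agent $t$ errs with probability $\frac12(1-(2\alpha-1)\max\{z_t,1\})$. By Proposition \ref{prop:m} and Theorem \ref{thm:main}, the long-run average probability of a mistake is within $9\eps$ of $\frac12(1-(2\alpha-1)L(\alpha))$.

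Our constants depend on signals being binary. If each signal either reveals the state or says nothing, agents take the most recently revealed state as their action, and in the long run actions change no more often than the state. We do not know which signal distributions preserve a lower bound of two, or what the sharp constants are when the state switches asymmetrically.

\appendix
\section{Omitted Proofs}

We begin with notation for the proof of Proposition \ref{prop:erg}. Let $J_0=[\rho,1)$ and $J_n=f_-^n(J_0)$, where powers denote iterates. These intervals are disjoint, because $f_-$ is injective and maps $(0,1)$ into $(0,\rho)$. We have $J_1=(0,f_-(\rho)]$ and $J_2=[f_-^2(\rho),\rho)$, so $J_0\cup J_2$ is an interval.

For $z\in(0,1)$, let $F(z)\in J_0$ be the first term of $f_+(z),\rho f_+(z),\rho^2f_+(z),\ldots$ that is below $1$. Between two visits to $J_0$, the chain makes some number $n\ge0$ of opposing moves and one supporting move, and then passes through a possibly empty cascade. From $z\in J_0$ it thus returns at $F(f_-^n(z))$ with probability
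\[
\pi_n(z)=w_+(f_-^n(z))\prod_{j=0}^{n-1}w_-(f_-^j(z)).
\]
This formula defines $\pi_n$ on $[0,1]$, where $u^{n+1}\le\pi_n\le2^{-n}$ and $\sum_n\pi_n=1$. Let $\bar\pi_n=\sup_{J_0}\pi_n$.

\begin{lemma}\label{lem:inj}
Let $I$ be one of the intervals $J_n$, or $J_0\cup J_2$. Then $F$ is injective on $I$, and $I$ splits into at most two intervals on each of which $F$ is continuous and increasing.
\end{lemma}

\begin{proof}
It suffices to show that $\rho f_+(z')<f_+(z)$ for all $z,z'\in I$. Indeed, the interval $f_+(I)$ then meets at most two of the intervals $\rho^{-j}J_0$, and no two distinct points in it have a ratio that is an integer power of $\rho$.

Use the log-likelihood coordinate $\ell=2\artanh((2\alpha-1)z)$. The point $z=1$ becomes $c=\log\frac\alpha{1-\alpha}$. Multiplication by $\rho$ becomes $G(\ell)=2\artanh(\rho\tanh(\ell/2))$, and $f_\pm$ becomes $\ell\mapsto G(c\pm\ell)$. Since
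\[
G'(\ell)=\rho\,\frac{1-\tanh^2(\ell/2)}{1-\rho^2\tanh^2(\ell/2)},
\]
$G$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, with $G(0)=0$. The required inequality becomes $G(c+\ell')<c+\ell$.

In this coordinate $J_0$ is half-open of length $\xi=c-G(c)$, so any two points of one $J_n$ are less than $\xi$ apart. For such points, $G(c+\ell')\le G(c)+\ell'=c+\ell'-\xi<c+\ell$. For points of $J_0\cup J_2$ we have $\ell'<c$ and $\ell\ge c-2\xi$, so $G(c+\ell')<G(2c)\le2G(c)\le c+\ell$.
\end{proof}

\begin{lemma}\label{lem:weights}
The sum $\lambda=\sum_{n\ne2}\bar\pi_n$ is less than $1$.
\end{lemma}

\begin{proof}
Since $\pi_0=w_+$ and $\pi_{n+1}=w_-\cdot(\pi_n\circ f_-)$, induction shows that $\pi_n(z)$ is a positive multiple of $1-r_nz$, where
\[
r_0=-\beta,\qquad r_{n+1}=\frac{\beta-\rho r_n}{1-\rho r_n}.
\]
Here all $r_n$ lie in $[-\beta,2\beta/(1+\beta)]$, because multiplication by $\rho$ preserves this interval and the decreasing map $x\mapsto(\beta-x)/(1-x)$ exchanges its endpoints.

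If $r_n\ge0$, as is the case for $n=1$, then $\bar\pi_n=\pi_n(\rho)$. Otherwise
\[
\bar\pi_n-\pi_n(\rho)=\pi_n(1)\frac{|r_n|\delta}{1+|r_n|}\le\pi_n(1)\frac{\beta\delta}{2p}.
\]
Now $\pi_1(1)=u/2$ and $\bar\pi_2\ge\pi_2(1)=u(1+\beta\rho)/4$. Using $\delta<u$ and $\rho>p$,
\[
\lambda-1\le\frac{\beta\delta}{2p}\Big(1-\frac u2\Big)-\frac{u(1+\beta\rho)}4
\le\frac u{4p}\big[\beta(2-u)-p(1+\beta p)\big]=-\frac{u^3(3-2u)}{4p}<0.\qedhere
\]
\end{proof}

For a function $g$ on $Z$, let
\[
U_g(z)=\sum_{j\ge0}g(\rho^jz)\,\one(\rho^jz\ge1)
\]
be its sum over the rest of the current cascade. The number of nonzero terms is bounded, so $U_g$ has bounded variation if $g$ does.

\begin{proof}[Proof of Proposition \ref{prop:erg}]
For a function $\phi$ on $J_0$, write $\var\phi$ for its pointwise total variation and $\osc\phi=\sup\phi-\inf\phi$. A subscript indicates another interval. The chain of returns to $J_0$ has the transition operator $T\phi=\sum_n\pi_n\cdot(\phi\circ F\circ f_-^n)$.

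\emph{Step 1: $T$ is a contraction.} Let $\var\phi<\infty$ and $V_n=\var_{J_n}(\phi\circ F)$. In Lemma \ref{lem:inj}, the two pieces of $I$ are mapped onto disjoint intervals, and the jump between them contributes at most $\osc\phi$. So each $V_n$, and also $V_0+V_2$, is at most $\var\phi+\osc\phi$. After subtracting a constant we may assume $\sup|\phi|\le\osc\phi$. Each $\pi_n$ is affine, so $\var\pi_n\le2^{-n}$. Since $\bar\pi_2\le\bar\pi_0$, Lemma \ref{lem:weights} gives
\begin{equation}\label{eq:LY}
\var T\phi\le\sum_n\big(\bar\pi_nV_n+2^{-n}\osc\phi\big)\le\lambda\var\phi+3\osc\phi .
\end{equation}

The $J_n$ are disjoint and $F$ has finitely many monotone pieces on $(0,1)$. Hence $\sum_nV_n\le C\var\phi$ for a constant $C$ independent of $\phi$. Fix $N$ with $\lambda+6C/N<1$, and let $\gamma=u^N$. Some $n<N$ has $V_n\le(C/N)\var\phi$, and $\pi_n\ge\gamma$. At every point, $T\phi$ is $\gamma\,\phi\circ F\circ f_-^n$ plus $1-\gamma$ times an average of values of $\phi$. Therefore
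\begin{equation}\label{eq:osc}
\osc T\phi\le(1-\gamma)\osc\phi+\frac{\gamma C}N\var\phi .
\end{equation}
Set $\|\phi\|=\osc\phi+\frac\gamma6\var\phi$. By \eqref{eq:LY} and \eqref{eq:osc}, $\|T\phi\|\le\zeta\|\phi\|$, where $\zeta=\max\{1-\gamma/2,\lambda+6C/N\}<1$. The intervals $[\inf T^k\phi,\sup T^k\phi]$ are nested, so there is a number $\Lambda(\phi)$ with
\begin{equation}\label{eq:gap}
\sup|T^k\phi-\Lambda(\phi)|\le\zeta^k\|\phi\|\qquad\text{for all }k\ge0 .
\end{equation}

\emph{Step 2: the limit is an atomless measure.} Indicators of intervals have $\|\phi\|\le2$. By \eqref{eq:gap}, the distribution functions of the return chain converge uniformly on the real line. Their limit defines a probability measure $\nu_0$ on $J_0$ that agrees with $\Lambda$ on intervals. Functions of bounded variation are uniform limits of step functions, so $\Lambda(\phi)=\int\phi\,d\nu_0$ for all of them. For $\phi\ge0$, the injectivity in Lemma \ref{lem:inj} gives $\sum_{z\in J_0}T\phi(z)\le\lambda\sum_{z\in J_0}\phi(z)$. Thus $T^k\one_{\{y\}}\le\lambda^k$ for every $y$, and $\nu_0$ has no atoms.

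\emph{Step 3: the full chain.} Start the chain at time $0$ from $z\in Z$, and let $\tau\ge1$ be the time of its next visit to $J_0$. Its expectation is bounded in $z$. Let $\hat g(z)=\E_z[\sum_{t=0}^{\tau-1}g(z_t)]$, and define $\nu$ by
\[
\int g\,d\nu=\int\hat g\,d\nu_0\Big/\int\E_z[\tau]\,d\nu_0(z).
\]
This is a probability measure with $\nu(J_0)>0$. If $g$ is the indicator of a point, then $\hat g$ vanishes off a countable set, since each possible move is injective. So $\nu$ is atomless.

Let $g$ have bounded variation, and subtract a constant so that $\int g\,d\nu=0$. On $J_0$,
\[
\hat g=\sum_n\pi_n\cdot\Big(\sum_{j=0}^ng\circ f_-^j+U_g\circ f_+\circ f_-^n\Big).
\]
The $n$-th term has variation $O((n+1)2^{-n})$, so $\hat g$ has bounded variation on $J_0$, and $\Lambda(\hat g)=0$. By \eqref{eq:gap}, $\phi=\sum_{k\ge0}T^k\hat g$ is bounded and satisfies $\phi=\hat g+T\phi$. The bounded function $H(z)=\hat g(z)+\E_z[\phi(z_\tau)]$ on $Z$ equals $\phi$ on $J_0$. Conditioning on the first move therefore gives $H=g+PH$. Returning to the original time index,
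\[
\sum_{t=2}^{n+1}g(z_t)=H(z_2)-H(z_{n+2})+\sum_{t=2}^{n+1}\big[H(z_{t+1})-PH(z_t)\big].
\]
The last sum is a martingale with bounded increments, so it is $o(n)$ almost surely. This proves the convergence. Finally, $Pg$ also has bounded variation, and $\E[Pg(z_t)]=\E[g(z_{t+1})]$. Averaging over $t$ and using bounded convergence gives stationarity.
\end{proof}

Since $\nu$ is atomless, we ignore endpoints of intervals from now on.

\begin{proof}[Proof of Proposition \ref{prop:id}]
We have $w_\pm(z)f_\pm(z)=\rho(1\pm z)/2$. For $g(z)=z$ this gives $Pg(z)=\rho\max\{z,1\}$. By stationarity $\int z\,d\nu=\rho m$, and hence
\[
\int_0^1(1-z)\,d\nu=m-\rho m=2\eps m .
\]
Stationarity for $z\one(z<\rho)$ gives $\int_0^\rho z\,d\nu=\frac\rho2\int_0^1(1-z)\,d\nu=\rho\eps m$. Stationarity for $\one(z<\rho)$ gives $\sigma=\int_0^1w_-\,d\nu$. Since $w_-(z)=u+\beta(1-z)/2$, this proves \eqref{eq:id}.

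Let $W=\int_\rho^1(1-z)\,d\nu$. Then
\[
\sigma=\int_0^\rho(1-z)\,d\nu+\int_0^\rho z\,d\nu=(2+\rho)\eps m-W .
\]
As $\kappa>0$ and $\nu$ is atomless, $0<W<\delta\kappa$. The first inequality gives the upper bound in \eqref{eq:sandwich}. By \eqref{eq:id}, $u\kappa=p\sigma-\beta\eps m$, so the second gives
\[
(u+p\delta)\,\sigma>\big((2+\rho)u+\beta\delta\big)\eps m .
\]
The two coefficients equal $\delta+u\rho$ and $\delta+3u\rho$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:m}]
Clearly $m\ge1$. Let $g(z)=z-L$. The function $U_g$ vanishes below $1$, and $U_g(z)-U_g(\rho z)=g(z)$ for $z\ge1$. Stationarity for $U_g$ thus gives $\int_1^\infty(z-L)\,d\nu=\int_0^1w_+\cdot(U_g\circ f_+)\,d\nu$. It follows that
\begin{equation}\label{eq:cycle}
m-L=\int_0^1\big[w_-(z)(1-L)+w_+(z)S(y)\big]\,d\nu(z),
\end{equation}
where $y=(1+z)/(1+\beta z)\in(1,1/p)$,
\[
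S(y)=\sum_{j=1}^N\big(\max\{\rho^jy,1\}-L\big),
\]
and $N$ is the least integer with $\rho^Ny<1$.

Let $\eta=-\log\rho\ge\delta$ and $\psi(y)=y-1-L\log y$. The function $\psi$ is convex and vanishes at $1$ and $1/p$, and $\psi''\le L<2$ between them. Hence
\[
-(y-1)(1/p-y)\le\psi(y)\le0 .
\]
Now $\eta S(y)$ is a right Riemann sum of the nonincreasing function $s\mapsto\max\{ye^{-s},1\}-L$ on $[0,N\eta]$. This function falls by $y-1$ in total. Its integral is $\psi(y)-(L-1)(N\eta-\log y)$, and $0<N\eta-\log y\le\eta$. Therefore
\[
\frac{\psi(y)}\eta-(L-1)-(y-1)\le S(y)\le\frac{\psi(y)}\eta\le0 .
\]
By \eqref{eq:cycle}, $m\le L$.

For the lower bound, note that $w_+(z)(y-1)=uz$ and $1/p-y\le2u(1-z)$. Also $L-1\le u/(2p)\le u$, since the logarithmic mean is at most the arithmetic mean. So \eqref{eq:cycle} gives
\begin{equation}\label{eq:deficit}
L-m\le2u(\sigma+\kappa)+\frac{2u^2}\delta\int_0^1z(1-z)\,d\nu .
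\end{equation}
The map $\iota(z)=(1-z)/(1-\beta z)$ is an involution of $[0,1]$ with $\iota(z)\ge1-z$ and $|\iota'|\le1/(2u)$. Let $X=\int_0^1z\iota(z)\,d\nu$ and $v=\delta/(2u)$. On $[\rho,1)$ we have $z\iota(z)\le v$. Since $f_-=\rho\iota$, we also have $\iota(f_-(z))\le z+v$, and so $f_-(z)\,\iota(f_-(z))\le z\iota(z)+v$. Stationarity for $z\iota(z)\one(z<\rho)$ now yields
\[
X\le v\kappa+\int_0^1w_-(z)\big(z\iota(z)+v\big)\,d\nu\le v(\sigma+\kappa)+\frac X2 .
\]
The integral in \eqref{eq:deficit} is thus at most $X\le\delta(\sigma+\kappa)/u$. Hence $L-m\le4u(\sigma+\kappa)$, which is at most $4\sigma$ by \eqref{eq:id}.
\end{proof}

The proof of Proposition \ref{prop:two} uses some algebra, which we record first. Let
\[
v=\frac\delta{2u},\qquad\chi=\frac12+\beta v,\qquad k(r)=\rho-f_-(r)=\frac{2u\rho r}{1-\beta r},
\]
where the last formula defines $k$ on $[0,1/\beta)$. Then $\delta<v<\frac12<\rho$, $\beta v=v-\delta$ and $\chi<p$. For $r\in[0,1]$, direct substitution gives
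\begin{gather}
w_+(r)\,w_-(f_+(r))=\frac{1-\beta\rho+\beta\delta r}4\le u\chi\le up,\label{eq:ww}\\
k(f_-(r))=\frac{2u\rho^2(1-r)}{1-\beta\rho-\beta\delta r}\ge\frac{\rho^2}{\rho+v}(1-r)\ge\frac p2(1-r),\label{eq:kminus}
\end{gather}
where we used $1-\beta\rho=2u(\rho+v)$. Taking $r=0$ in \eqref{eq:ww} shows that $w_-(\rho)\le2up$.

\begin{claim}\label{claim:k}
Let $b=\frac\delta2-\frac{\beta\rho\delta}4+w_-(\rho)(\rho-v)$. Then $b+\chi k(r)\le k(f_+(r))$ for all $r\in[0,1]$.
\end{claim}

\begin{proof}
The left side is convex in $r$, and
\[
k(f_+(r))=\frac{\rho^2(1+r)}{1+\beta v(1+r)}
\]
is concave. It suffices to check the endpoints. At $r=0$,
\[
b\le\frac{\delta+\rho-v}2\le\frac\rho2\le\frac{\rho^2}{\rho+v}=k(f_+(0)).
\]
At $r=1$ we need $b\le\rho^2/\chi-\chi\rho$. Put $\omega=\frac12-v>0$, so that $\chi=\rho-\omega$. Then $\rho^2/\chi\ge\rho+\omega$, and so $\rho^2/\chi-\chi\rho\ge\rho\delta+\omega$. On the other hand, $\rho-v=(\rho-\frac12)+\omega$ and $w_-(\rho)=\delta+2u\omega+\beta\delta/2$. Hence
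\[
b=\rho\delta-\frac{\beta\delta^2}4+\omega\big[u(2\rho-1)+w_-(\rho)\big]\le\rho\delta+\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
If $\delta\le u\rho$, then \eqref{eq:sandwich} gives $\sigma/\eps>2m\ge2$. So assume $\delta>u\rho$, that is, $\rho<1/(1+u)$. As $u<1/2$, we then have
\begin{equation}\label{eq:window}
\rho^2<p,\qquad\rho(\rho-\beta)\le\frac{u(1+2u)}{(1+u)^2}\le u,\qquad\rho-\beta=2u-\delta>u>\delta .
\end{equation}
Suppose, for a contradiction, that $\sigma\le\delta$. By \eqref{eq:id} and $m\ge1$,
\[
u\kappa\le p\sigma-\frac{\beta\delta}2=uv-p(\delta-\sigma).
\]
Since $\sigma+\kappa+\mu=1$, it follows that
\begin{equation}\label{eq:hyp}
v-\kappa\ge\delta-\sigma\ge0,\qquad x:=\mu-(\rho-v)=(v-\kappa)+(\delta-\sigma)\ge0 .
\end{equation}

For $r\in[0,1]$, define the weighted tails
\[
A(r)=\int_r^1w_+\,d\nu,\qquad B(r)=\int_0^rw_-\,d\nu .
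\]
Then $B(1)=\sigma$, and hence $A(0)=\kappa$. Stationarity gives
\begin{equation}\label{eq:tails}
\nu[f_-(r),\rho)=B(r),\qquad\nu[f_+(r),\infty)=A(r)+\nu[f_+(r)/\rho,\infty).
\end{equation}
We measure the largest excess of each tail over a comparison function:
\[
\Delta=\sup_{r\in[0,1]}\Big\{A(r)-\beta v-\frac{1-r}2\Big\},\qquad\Gamma=\sup_{r\in[0,1]}\{B(r)-k(r)\}.
\]
Both are finite. The first identity in \eqref{eq:tails} implies
\begin{equation}\label{eq:low}
\nu[y,\rho)\le\rho-y+\Gamma\qquad\text{for }y\in[0,\rho].
\end{equation}

\emph{Step 1: $\Delta>x$.} Let $r_*=\delta/(\rho-\beta)=v/(1-v)<1$, so that $f_+(r_*)=1$. Since $\rho^2<p$, the measure $\nu$ has no mass above $1/\rho$. So \eqref{eq:tails} gives $\nu[f_+(r),\infty)=A(r)$ for $r\ge r_*$, and in particular $A(r_*)=\mu$. Moreover,
\[
\mu-\beta v-\frac{1-r_*}2=x+(1-2v)\Big(1-\frac1{2(1-v)}\Big)>x .
\]
Thus $\Delta>x\ge0$, and
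\begin{equation}\label{eq:A}
A(r)-\mu\le\frac{r_*-r}2+\Delta\qquad\text{for all }r\in[0,1].
\end{equation}

\emph{Step 2: the mass just below the cascade boundary.} Let $y\in[\rho,1]$, and write $y=f_+(r)$ with $r\in[0,r_*]$. Set
\[
D=(1-y)(1+\beta r)=\delta-(\rho-\beta)r=(\rho-\beta)(r_*-r).
\]
We show that
\begin{equation}\label{eq:up}
\nu[y,1)\le\frac D{2u}+\Delta .
\end{equation}
By \eqref{eq:tails}, $\nu[y,1)=A(r)-\mu+\nu[y/\rho,\infty)$. If $y/\rho\ge\rho/p$, the last term is zero, and \eqref{eq:up} follows from \eqref{eq:A} and $\rho-\beta>u$. Otherwise $y/\rho=f_+(r')$ for some $r'\in[r_*,1)$, and the last term is $A(r')$. By \eqref{eq:window},
\[
y-\rho=\rho\,(f_+(r')-1)=\frac{\rho(\rho-\beta)(r'-r_*)}{1+\beta r'}\le u(r'-r_*).
\]
Using $A(r)\le\kappa\le v$, and \eqref{eq:A} at $r'$, we get
\[
\nu[y,1)\le v-\frac{r'-r_*}2+\Delta\le\frac{\delta-(y-\rho)}{2u}+\Delta=\frac{1-y}{2u}+\Delta ,
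\]
which again implies \eqref{eq:up}.

\emph{Step 3: $\Delta\le\Gamma/2$.} For $y=f_+(r)\in[\rho,1]$, \eqref{eq:up} gives $A(y)\le pD/(2u)+p\Delta$. Since $D\le\delta(1-r)$,
\[
\frac{pD}{2u}-\frac{1-y}2=\frac D{2u}\cdot\frac{\beta(1+pr)}{1+\beta r}\le\beta v(1-r)(1+r)\le\beta v .
\]
So the excess of $A$ at $y$ is at most $p\Delta$. For $y\in[0,\rho]$, the bound $w_+\ge\frac12$, together with \eqref{eq:hyp} and \eqref{eq:low}, gives
\[
A(y)\le\kappa-\frac\sigma2+\frac{\nu[y,\rho)}2\le v-\frac\delta2+\frac{\rho-y+\Gamma}2=\beta v+\frac{1-y}2+\frac\Gamma2 .
\]
Hence $\Delta\le\max\{p\Delta,\Gamma/2\}$. As $\Delta>0$, we conclude that
\begin{equation}\label{eq:order}
0\le x<\Delta\le\Gamma/2 .
\end{equation}

\emph{Step 4: the excess of $B$ on $[0,\rho]$.} We first show that
\begin{equation}\label{eq:opp}
\int_y^1w_-\,d\nu\le p(1-y)+\frac\Gamma2\qquad\text{for all }y\in[0,1].
\end{equation}
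If $y=f_+(r)\ge\rho$, then by \eqref{eq:up} and \eqref{eq:ww} the integral is at most
\[
w_-(y)\Big[\frac{(1-y)\,w_+(r)}u+\Delta\Big]\le p(1-y)+\frac\Delta2 .
\]
If $y<\rho$, then by \eqref{eq:low} and $w_-(\rho)\le2up$ it is at most
\[
w_-(\rho)\,\kappa+\frac{\nu[y,\rho)}2\le p\delta+\frac{\rho-y+\Gamma}2 .
\]
In both cases \eqref{eq:opp} follows. Every point of $[0,\rho]$ is $f_-(y)$ for some $y\in[0,1]$. By stationarity, \eqref{eq:opp} and \eqref{eq:kminus},
\[
B(f_-(y))\le\frac12\,\nu(0,f_-(y))=\frac12\int_y^1w_-\,d\nu\le k(f_-(y))+\frac\Gamma4 .
\]

\emph{Step 5: the excess of $B$ on $[\rho,1]$.} Let $y=f_+(r)\in[\rho,1]$. The chain reaches $[\rho,y)$ either by a supporting move from $(0,r)$ or from the cascade region. Stationarity for $w_-\one_{[\rho,y)}$, with \eqref{eq:ww} and $u\le w_-$, gives
\[
B(y)-B(\rho)\le\int_0^rw_+\cdot(w_-\circ f_+)\,d\nu+w_-(\rho)\,\mu\le\chi B(r)+w_-(\rho)\,\mu .
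\]
By \eqref{eq:id}, $B(\rho)=(\sigma-\beta\rho\eps m)/2\le\delta/2-\beta\rho\delta/4$. Substituting $\mu=\rho-v+x$, and then using Claim \ref{claim:k} and \eqref{eq:order},
\begin{align*}
B(y)&\le b+\chi k(r)+\chi\Gamma+w_-(\rho)\,x\\
&\le k(y)+p\Gamma+2up\cdot\frac\Gamma2=k(y)+(1-u^2)\Gamma .
\end{align*}

Steps 4 and 5 show that $\Gamma\le\max\{1/4,1-u^2\}\,\Gamma$. This is impossible, since $\Gamma>0$ by \eqref{eq:order}. Hence $\sigma>\delta$.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

By \eqref{eq:switch} and Proposition \ref{prop:erg}, $\Q_a(n)\to\Q_a:=\sigma$ almost surely. Proposition \ref{prop:two} gives $\sigma/\eps>2$. Propositions \ref{prop:id} and \ref{prop:m} give $\sigma/\eps<3m\le3L<3/\log2$. It remains to prove sharpness.

\subsection*{Part (i)}
Since $\sigma=\int_0^1w_-\,d\nu\le1/2$, we have $2<\sigma/\eps\le1/(2\eps)$. This gives the first limit.

On the curve in the statement, $\rho=1/(1+u)$ and $u/\eps=2(1+u)$. Then $\rho^2+2u\rho\ge1$, which is equivalent to $f_+(\rho)\ge1$. Every supporting move from $[\rho,1)$ thus enters the cascade region, so $\mu\ge w_+(\rho)\kappa$ by stationarity. Since $\kappa+\mu\le1$, we get $\kappa\le1/(1+w_+(\rho))$. By \eqref{eq:id},
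\[
\frac{p\,\sigma}\eps=\frac{u\kappa}\eps+\beta m\le\frac{2(1+u)}{1+w_+(\rho)}+L .
\]
As $\alpha\to1$, we have $u\to0$, while $p$, $w_+(\rho)$ and $L$ tend to $1$. The right side tends to $2$, which together with $\sigma/\eps>2$ gives the second limit.

\subsection*{Part (ii)}
The upper bound gives $4\sigma<12\eps/\log2<18\eps$, so $m>L-18\eps$ by Proposition \ref{prop:m}. Also $m<3/2$ and $\delta+u\rho\ge u$. By \eqref{eq:sandwich} and $u<1/2$,
\[
\frac\sigma\eps>3m-\frac{4\eps m}u>3L-54\eps-\frac{6\eps}u>3L-\frac{33\eps}u>3L-\frac{17\eps}{\alpha(1-\alpha)} .
\]
The two limits follow, since $L(\alpha)\to1/\log2$ as $\alpha\to1/2$. \qed

\begin{proof}[Proof of Proposition \ref{prop:burst}]
For $t\ge2$, \eqref{eq:switch} shows that $a_{t-1}=a_t\ne a_{t+1}$ holds exactly when the chain makes an opposing move from $z_{t+1}\in J_0$. Since $f_-$ is injective, this is the event $z_{t+2}\in J_1$. By Proposition \ref{prop:erg} and \eqref{eq:id}, $\Q_a^\circ(n)$ converges almost surely to
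\[
\nu(J_1)=\int_\rho^1w_-\,d\nu=\sigma-\int_0^\rho w_-\,d\nu=\frac{\sigma+\beta\rho\eps m}2 .
\]
This exceeds $\eps$ because $\sigma>2\eps$.
\end{proof}

\end{document}
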